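\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\IR}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{MGProx: A short proof of the convergence rates\\ from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of MGProx, the multigrid proximal gradient method of Ang, De Sterck and Vavasis.
The proof uses one classical comparison inequality with a free parameter $t$.
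Setting $t=0$ gives descent and setting $t=\mu/L$ gives the linear rate.
Setting $t=1/k$ in both smoothing steps of cycle $k$ gives a telescoping sum and the $1/k$ rate.
No subgradient, Polyak--{\L}ojasiewicz inequality or nonlinear recursion is needed.
The sublinear bound improves by a factor of at least eight, and the linear factor is squared.
We also recover the fixed-point and descent properties, now with indicator functions allowed.
Lastly, we show that the accelerated variant can diverge as printed, and we prove the $1/k^2$ rate after correcting one update.
\end{abstract}

\section{Introduction}
We revisit the convergence theory of the multigrid method \texttt{MGProx} \cite{ADV} for the problem
\begin{equation}\label{prob}
\min_{x\in\IR^n}\ F(x):=f(x)+g(x).
\end{equation}
\textbf{(Assumption)}
The function $g:\IR^n\to\IR\cup\{+\infty\}$ is proper, closed and convex.
The function $f:\IR^n\to\IR$ is $L$-smooth and $\mu$-strongly convex with $0<\mu\le L$, so that for all $u,x$,
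\begin{equation}\label{curv}
\frac{\mu}{2}\|u-x\|^2\ \le\ f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ \le\ \frac{L}{2}\|u-x\|^2 .
\end{equation}
This includes the setting of \cite{ADV}, where $g$ is also finite and separable, with a single point of nondifferentiability.
We need separability only for the adaptive restriction.

\paragraph{Coarse corrections break the textbook proof.}
The usual analysis of the proximal gradient method telescopes the squared distances to the minimizer.
A coarse correction does not increase $F$, but it may increase that distance.
The main result of \cite{ADV} (Theorems 2.13 and 2.18 there\footnote{All statements about \cite{ADV} refer to the arXiv text, which we have not compared with the journal version.}) is that the classical rates survive: for all $k\ge1$,
\begin{equation}\label{old}
F(x^{k+1})-F^*\le\frac{\max\{8L\delta^2,\,F(x^1)-F^*\}}{k},
\qquad
F(x^{k+1})-F^*\le\Big(1-\frac{\mu}{L}\Big)^{k}\big(F(x^1)-F^*\big).
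\end{equation}
Here $F^*=\min F$, and $\delta<\infty$ is the diameter of the sublevel set $\{x: F(x)\le F(x^1)\}$.

\paragraph{This work: one inequality for both rates.}
We obtain stronger forms of both bounds by substituting three numbers into one inequality.
The complete proof is in Section~\ref{sec:rates}.

\subsection{Proximal gradient method and notation}
Fine-level objects carry no level subscript, so our $F,L,\mu$ are the $F_0,L_0,\mu_0$ of \cite{ADV}.
Norms are Euclidean, $x^*$ is the unique minimizer of $F$, and $E(x):=F(x)-F^*$.
By definition, the proximal gradient step $Tx:=\prox_{g/L}\big(x-\nabla f(x)/L\big)$ minimizes the model
\[
Q(u;x):=f(x)+\langle\nabla f(x),u-x\rangle+\frac L2\|u-x\|^2+g(u)
\]
over $u$. The upper bound in \eqref{curv} says $F\le Q(\cdot\,;x)$, hence
\begin{equation}\label{model}
F(Tx)\le Q(Tx;x)\le Q(u;x)\qquad\text{for all }u,x.
\end{equation}

\subsection{Contributions}
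\begin{enumerate}
\item We prove \eqref{old} directly from \eqref{curv} and \eqref{model}, with the better bounds $L\delta^2/k$ and $(1-\mu/L)^{2k}E(x^1)$; see Theorem~\ref{thm:main}. The proof applies to any number of levels.
\item We treat the other theoretical claims of \cite{ADV}, none of which is needed for Theorem~\ref{thm:main}.
\begin{itemize}
\item The fixed-point property, the angle condition and the existence of a stepsize follow from one estimate; see Proposition~\ref{prop:coarse}. It covers extended-valued $g$, for which \cite{ADV} leaves the existence of a stepsize open.
\item The $1/k^2$ rate \cite[Theorem 3.1]{ADV} is false for the algorithm as printed; see Example~\ref{ex:div}. It holds after one update is corrected; see Theorem~\ref{thm:fast}.
\end{itemize}
\end{enumerate}

\subsection{Literature review}
\subsubsection{Proofs for nonsmooth multigrid}
In \cite{ADV} the sublinear bound rests on four lemmas.
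Three of them lead to the recursion $E(x^k)-E(x^{k+1})\ge E(x^{k+1})^2/(2L\delta^2)$, and the fourth, quoted from \cite{KV}, solves it.
The linear bound has a separate proof, which quotes from \cite{KNS} that strong convexity implies a proximal Polyak--{\L}ojasiewicz (P{\L}) inequality.
Guerra and Valkonen \cite[Theorem 3.2]{GV} condense the sublinear argument for a related method, keeping a recursion of the same form and the same quoted lemma.

\subsubsection{Comparison along a segment}
Testing the model on the segment from $x$ to $x^*$ is an idea of Nesterov \cite[Theorem 4]{N13}, also used by Mairal \cite{M} and by Richt\'arik and Tak\'a\v{c} \cite{RT}.
For the $1/k$ rate these works optimize the position on the segment, distinguish whether the optimum is an endpoint, and solve a quadratic recursion.
The journal version of \cite{RT} also obtains the factor $1-\mu/L$ by such a comparison.
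Prescribing the position in advance is standard for the Frank--Wolfe method \cite{DH,J}.
Doikov and Nesterov \cite[Theorem 1]{DN} do so for monotone tensor methods, and theirs is the closest earlier argument known to us.

\subsubsection{How our approach differs}
Lemma~\ref{lem:segment} is Nesterov's comparison with the strong convexity term kept, and we do not claim it as new.
We add two observations.
First, the lemma carries only function values from one step to the next, so coarse corrections do not disturb it.
Second, a multigrid cycle smooths twice.
The plain choice $t=1/k$, which loses a logarithm when used once per iteration, then gives the factor $(k-1)^2/k^2$ and telescopes as it stands.
Compared with \cite{ADV,GV}, this removes all the intermediate estimates and the quoted results.
Compared with \cite{N13,M,RT}, it removes the optimization, the case distinction and the recursion.
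Compared with \cite{DN} the saving is small: no auxiliary weights have to be chosen and estimated.

\begin{center}\small
\begin{tabular}{l|lll}
Proof of the $1/k$ rate & one-step estimates & case distinction & final step\\ \hline\hline
\cite{ADV,GV} & two & no & quadratic recursion, by \cite{KV}\\
\cite{N13,M,RT} & one & yes & quadratic recursion\\
\cite{DN} & one & no & sum with auxiliary weights\\ \hline
\textbf{This work} & one & no & sum of $k$ equal terms
\end{tabular}
\end{center}

\subsection{Organization}
Section~\ref{sec:two} treats the two-level method and contains the main proof.
Section~\ref{sec:fast} treats acceleration, Section~\ref{sec:multi} treats several levels, and Section~\ref{sec:conc} concludes.

\section{The two-level method}\label{sec:two}
We recall the algorithm in Section~\ref{sec:alg}, examine the coarse correction in Section~\ref{sec:coarse}, and prove the rates in Section~\ref{sec:rates}.
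A reader interested only in the rates may skip Section~\ref{sec:coarse}.

\subsection{Adaptive restriction and the algorithm}\label{sec:alg}
Let $g(x)=\sum_i g_i(x_i)$, and fix a matrix $\overline R\in\IR^{n_1\times n}$ and a constant $c>0$.
The adaptive restriction $R$ at a point $y$ keeps column $i$ of $\overline R$ if $\partial g_i(y_i)$ is a singleton, and replaces it by zero otherwise.
The prolongation is $P=cR^\top$.
Since $\partial F(y)=\nabla f(y)+\prod_i\partial g_i(y_i)$, the vector $Rs$ is the same for every $s\in\partial F(y)$.

The coarse objective $F_1$ may be any proper closed $\mu_1$-strongly convex function on $\IR^{n_1}$, with $\mu_1>0$, that is subdifferentiable at the point $\eta$ below.
Starting from $x^1\in\dom g$, cycle $k=1,2,\dots$ of \texttt{MGProx} is as follows.

\begin{center}
\begin{tabular}{rll}
\hline
(i) & $y=Tx^k$ & pre-smoothing\\
(ii) & $\eta=Ry$, with $R$ adapted to $y$ & restriction\\
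(iii) & choose any $\tau\in\partial F_1(\eta)-R\,\partial F(y)$ & tau vector\\
(iv) & $\xi=\argmin_\zeta\{F_1(\zeta)-\langle\tau,\zeta\rangle\}$ & coarse solve\\
(v) & $z^{k+1}=y+\alpha p$, where $p=P(\xi-\eta)$ & coarse correction\\
(vi) & $x^{k+1}=Tz^{k+1}$ & post-smoothing\\ \hline
\end{tabular}
\end{center}

The set $\partial F(y)$ is nonempty because $y$ is the output of a proximal step.
Nothing below changes if $\eta=\overline Ry$ is used in (ii).
The line search of \cite{ADV} halves a trial stepsize $\alpha>0$ until $F(y+\alpha p)\le F(y)$, and returns $\alpha=0$ if a tolerance is reached first.
Thus every cycle satisfies
\begin{equation}\label{cycle}
F(z^{k+1})\le F(Tx^k),\qquad F(x^{k+1})\le F(Tz^{k+1}).
\end{equation}

\subsection{Fixed-point property and coarse correction descent}\label{sec:coarse}
The next statement contains Theorems 2.4 and 2.5 and Lemma 2.7 of \cite{ADV}.
Its first step, reading $Rs$ as a subgradient of the coarse problem, is taken from there.

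\begin{proposition}\label{prop:coarse}
In each cycle, every $s\in\partial F(y)$ satisfies
\begin{equation}\label{angle}
\langle s,p\rangle\le-c\mu_1\|\xi-\eta\|^2 .
\end{equation}
If $x^k=x^*$, then $\xi=\eta$ and $x^{k+1}=y=x^*$.
If $p\ne0$, then $\langle s,p\rangle<0$, and $F(y+\alpha p)<F(y)$ for all sufficiently small $\alpha>0$.
\end{proposition}

\begin{proof}
Steps (iii) and (iv) give $\tau+Rs\in\partial F_1(\eta)$ and $\tau\in\partial F_1(\xi)$.
Strong monotonicity of $\partial F_1$ yields $\langle Rs,\eta-\xi\rangle\ge\mu_1\|\xi-\eta\|^2$, which is \eqref{angle}.

By \eqref{model}, $F(Tx^*)\le Q(x^*;x^*)=F^*$, so $Tx^*=x^*$.
If $x^k=x^*$, we may therefore take $s=0$ in \eqref{angle}. This gives $\xi=\eta$, and then $x^{k+1}=Ty=x^*$.

If $p\neq0$, then $\xi\ne\eta$ and $\langle s,p\rangle<0$.
Moreover $p_i\ne0$ only if $\partial g_i(y_i)$ is a singleton.
A convex function with a unique subgradient at a point is finite near that point and differentiable at it \cite[Theorem 25.1]{R}.
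Hence $\alpha\mapsto F(y+\alpha p)$ is differentiable at $0$, with derivative $\langle s,p\rangle<0$.
\end{proof}

\subsection{The $\mathcal O(1/k)$ and linear convergence rates}\label{sec:rates}

\begin{theorem}[Convergence rates]\label{thm:main}
Let $x^1\in\dom g$. The iterates of \textup{\texttt{MGProx}}, and more generally any sequences obeying \eqref{cycle}, satisfy for all $k\ge1$
\[
F(x^{k+1})-F^*\le\frac{L\delta^2}{k}
\qquad\text{and}\qquad
F(x^{k+1})-F^*\le\Big(1-\frac\mu L\Big)^{2k}\big(F(x^1)-F^*\big).
\]
In particular, both bounds in \eqref{old} hold.
\end{theorem}

The proof uses one lemma.

\begin{lemma}[Comparison along a segment]\label{lem:segment}
For all $x\in\dom g$ and $t\in[0,1]$,
\begin{equation}\label{key}
E(Tx)\le(1-t)E(x)+\frac{t(Lt-\mu)}{2}\|x-x^*\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $d=x^*-x$. Taking $u=x+td$ in \eqref{model} gives
\[
F(Tx)\le f(x)+t\langle\nabla f(x),d\rangle+\frac{Lt^2}{2}\|d\|^2+g(x+td).
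\]
Now insert $\langle\nabla f(x),d\rangle\le f(x^*)-f(x)-\frac\mu2\|d\|^2$, from \eqref{curv}, and $g(x+td)\le(1-t)g(x)+tg(x^*)$, and subtract $F^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In cycle $k$, apply \eqref{key} at $x^k$ and at $z^{k+1}$ with the same $t$, and link the two by \eqref{cycle}.
\begin{itemize}
\item $t=0$ gives $E(x^{k+1})\le E(z^{k+1})\le E(x^k)$. So all these points lie in the initial sublevel set, within distance $\delta$ of $x^*$.
\item $t=\mu/L$ gives $E(x^{k+1})\le(1-\mu/L)^2E(x^k)$, and the linear rate follows.
\item $t=1/k$ makes the last term of \eqref{key} at most $L\delta^2/(2k^2)$ each time, so
\[
k^2E(x^{k+1})\le(k-1)^2E(x^k)+L\delta^2 .
\]
Summing over the first $k$ cycles gives $k^2E(x^{k+1})\le kL\delta^2$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}[Weaker hypotheses]
The proof of the $1/k$ bound is valid for $\mu=0$ whenever a minimizer exists and $\delta<\infty$.
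Also, \eqref{old} holds with only one smoothing step per cycle.
If merely $F(x^{k+1})\le F(Tx^k)$, then $t=\mu/L$ gives the factor $1-\mu/L$.
The Frank--Wolfe choice $t=2/(k+1)$ gives $k(k+1)E(x^{k+1})\le(k-1)kE(x^k)+2L\delta^2$, hence $E(x^{k+1})\le2L\delta^2/(k+1)$.
\end{remark}

\begin{remark}[The exact linear rate]
Our exponent $2k$ is not the best possible.
By a more involved argument, Taylor, Hendrickx and Glineur \cite{THG} prove $E(Tx)\le(1-\mu/L)^2E(x)$, which with \eqref{cycle} gives the exponent $4k$.
That bound is attained for $F(u)=\frac12(\mu u_1^2+Lu_2^2)$, $g=0$, $\overline R=(0\ \ 1)$ and $x^1=(1,0)$.
Indeed, there $R\nabla F(y)=0$, so every coarse correction vanishes by \eqref{angle}.
\end{remark}

\section{FastMGProx: the accelerated method}\label{sec:fast}
Write $M(x)$ for the output of one \texttt{MGProx} cycle started at $x$.
Given $v^0=x^0\in\dom g$ and $\gamma_0>0$, the accelerated method of \cite[Section 3]{ADV} computes $\theta_k\in(0,1)$, $\gamma_{k+1}$, $w^k$ and $x^{k+1}$ for $k\ge0$ from
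\begin{equation}\label{fast}
\gamma_{k+1}=L\theta_k^2=(1-\theta_k)\gamma_k,\qquad
w^k=(1-\theta_k)x^k+\theta_kv^k,\qquad
x^{k+1}=M(Tw^k).
\end{equation}
(Our $\theta_k,w^k,v^k$ are called $\alpha^k,y^k,z^k$ there.)
The printed update of $v^k$ and its correction are
\begin{align}
v^{k+1}&=v^k-\frac{\theta_k}{\gamma_{k+1}}\,\frac{w^k-x^{k+1}}{L},\label{printed}\\
v^{k+1}&=v^k-\frac{\theta_k}{\gamma_{k+1}}\,L(w^k-Tw^k)=v^k+\frac{Tw^k-w^k}{\theta_k}.\label{corrected}
\end{align}
Besides fixing the scaling by $L$, the correction keeps the multigrid step out of the update of $v^k$.
The appendix of \cite{ADV} also works with $Tw^k$, but identifies it with $x^{k+1}$.

\begin{theorem}[Accelerated rate]\label{thm:fast}
The iteration \eqref{fast}, \eqref{corrected} satisfies, for all $k\ge0$,
\[
F(x^k)-F^*\le\frac{4L}{(2\sqrt L+k\sqrt{\gamma_0})^2}\Big(F(x^0)-F^*+\frac{\gamma_0}{2}\|x^0-x^*\|^2\Big).
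\]
\end{theorem}

The proof tests the model on the same segment as before and needs no estimate sequence.
It is the standard potential argument \cite{T}.
The freedom to replace $Tw^k$ by any better point appears in \cite[Section 2.2]{N04} and in monotone FISTA \cite{BT}, and the estimate of $\gamma_k$ is from \cite{N04}.

\begin{proof}
Let $u=(1-\theta_k)x^k+\theta_kx^*$, so that $u-w^k=\theta_k(x^*-v^k)$ and $u-Tw^k=\theta_k(x^*-v^{k+1})$.
A cycle does not increase $F$, so $F(x^{k+1})\le F(Tw^k)\le Q(Tw^k;w^k)$.
As $Q(\cdot\,;w^k)$ is $L$-strongly convex with minimizer $Tw^k$, and $f$ is convex,
\[
F(x^{k+1})+\frac L2\|u-Tw^k\|^2\le Q(u;w^k)\le F(u)+\frac L2\|u-w^k\|^2 .
\]
Convexity also gives $E(u)\le(1-\theta_k)E(x^k)$.
Hence $V_k:=E(x^k)+\frac{\gamma_k}{2}\|v^k-x^*\|^2$ obeys $V_{k+1}\le(1-\theta_k)V_k$, and so $E(x^k)\le V_k\le\gamma_kV_0/\gamma_0$.
Finally,
\begin{equation}\label{gamma}
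\frac1{\sqrt{\gamma_{k+1}}}-\frac1{\sqrt{\gamma_k}}
=\frac{1-\sqrt{1-\theta_k}}{\theta_k\sqrt L}\ge\frac1{2\sqrt L},
\end{equation}
and summing gives $\gamma_k/\gamma_0\le4L/(2\sqrt L+k\sqrt{\gamma_0})^2$.
\end{proof}

A correction is necessary even when $L=1$, where the scaling plays no role.

\begin{example}[The printed update can diverge]\label{ex:div}
Take $f(u)=\frac1{20}u_1^2+\frac12u_2^2$ and $g=0$, so $L=1$.
Let $\overline R=(1\ \ 0)$, $c=1$, $F_1(\zeta)=F(P\zeta)=\zeta^2/20$, $\gamma_0=1$ and $x^0=(1,0)$.
Start each line search at $\alpha=1.9$; any positive trial stepsize is allowed in \cite{ADV}.

All iterates stay on the first axis, where $T$ is multiplication by $0.9$.
In each cycle $\tau=0$, $\xi=0$ and $p=-y$.
The trial point $-0.9y$ is accepted, with strict descent if $y\neq0$.
Thus $x^{k+1}=-\rho w^k$ with $\rho=0.9^4>\frac12$.

The update \eqref{printed} reads $\theta_kv^{k+1}=x^{k+1}-(1-\theta_k)x^k$, so
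\[
w^{k+1}=x^{k+1}+\beta_k(x^{k+1}-x^k),\qquad
\beta_k=\frac{\theta_{k+1}(1-\theta_k)}{\theta_k}=(1-\theta_k)\sqrt{1-\theta_{k+1}}>0 .
\]
By \eqref{gamma}, which uses only \eqref{fast}, we have $\theta_k\to0$ and therefore $\beta_k\to1$.
Writing $x^k=((-1)^ka_k,0)$ gives
\[
a_0=1,\qquad a_1=\rho,\qquad a_{k+2}=\rho\big((1+\beta_k)a_{k+1}+\beta_ka_k\big).
\]
All $a_k$ are positive, and $a_{k+2}/a_{k+1}\ge\rho(1+\beta_k)\to2\rho>1$.
Hence $F(x^k)\to\infty$.
\end{example}

\begin{remark}[The printed constant]
The denominator in \cite[Theorem 3.1]{ADV} is
\[
(2\sqrt L-\sqrt{\gamma_0})^2+2\gamma_0(2\sqrt L-1)k+\gamma_0k^2 .
\]
It comes from a slip in expanding $(2\sqrt L+(k-1)\sqrt{\gamma_0})^2$, and for $k\ge1$ Theorem~\ref{thm:fast} implies the bound with this intended denominator.
The printed one cannot hold in general, even with \eqref{corrected}.
Multiplying $f,g,F_1,L,\gamma_0$ by $\lambda\to\infty$ leaves the iterates unchanged and multiplies $E(x^k)$ by $\lambda$, whereas the printed bound is $\mathcal O(\sqrt\lambda)$ for fixed $k\ge1$.
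\end{remark}

\section{The multi-level method}\label{sec:multi}
The V-cycle of \cite[Section 4]{ADV} replaces the coarse solve (iv) by smoothing and correction on further levels.

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:fast} hold for any number of levels, any tau vectors and any inexact coarse solves, provided that on the finest level the correction does not increase $F$ and is preceded and followed by one or more steps of $T$.
\end{corollary}

\begin{proof}
Extra steps of $T$ do not increase $F$, by \eqref{key} with $t=0$.
So \eqref{cycle} holds, and the two proofs use no other property of the cycle.
\end{proof}

\section{Conclusion}\label{sec:conc}
Both convergence rates of \texttt{MGProx} follow, with better constants, from inequality \eqref{key} at $t=0$, $t=\mu/L$ and $t=1/k$.
A comparison on the same segment gives the accelerated rate once the auxiliary sequence is updated by the proximal gradient step alone.

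\paragraph{Future works.}
Like the analysis in \cite{ADV}, ours shows only that coarse corrections do no harm.
Explaining the speed-up observed there, for instance by a mesh-independent rate, requires assumptions on how well the coarse levels approximate the fine one.

\end{document}
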